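# ON THE COST OF MAKING THE QUASI-NEWTON INVERSE LEAST SQUARES METHOD EQUIVALENT TO GMRES WITH LIMITED MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haelterman, Degroote, Van Heule, and Vierendeels modified the quasi-Newton inverse least squares method (QN-ILS) so that, with its whole history stored, it reproduces GMRes without extra matrix-vector products. We extend this equivalence to limited memory and determine its cost in exact arithmetic. For $2\le m\le s$ we give a variant with $m$ work vectors that returns the $s$th GMRes iterate for every nonsingular matrix, using at most $(s-m)^2/(2m)+2(s-m)$ extra products. If $m\ge s/2+1$, then $s-m+1$ extra products suffice. Conversely, consider any transpose-free method, deterministic or randomized, that acts on $m$ work vectors by linear combinations, scalar products, and matrix-vector products. For almost every matrix of order greater than $s$, it needs at least $\max\{s-m,\,(s-m)(s-m+1)/(2m)\}$ extra products to return that iterate exactly. In this class the optimal total cost is therefore asymptotic to $s^2/(2m)$ as $s/m\to\infty$, and it is determined to within one product when $m\ge s/2+1$.

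**Key words.** quasi-Newton method, generalized minimal residual method, least squares, Anderson acceleration, limited memory, lower bound

**AMS subject classifications.** 65F10, 65Y20, 90C53

## 1. Introduction.

We consider the linear system

$$K(p)=A_Kp-b=0, \tag{1.1}$$

with $A_K\in\mathbb R^{n\times n}$ nonsingular. The system is accessible through evaluations of $K$, and products with $A_K^T$ are unavailable. We write $H(p)=K(p)+p$ and $A_H=A_K+I$. An initial value $p_0$ and its residual $r_0=K(p_0)\neq0$ are given. Since

$$A_Kx=K(p_0+x)-r_0,\qquad A_Hx=H(p_0+x)-p_0-r_0, \tag{1.2}$$

one evaluation yields one matrix-vector product. The number of products formed after $r_0$ is our measure of cost, and all arithmetic is exact. The generalized minimal residual method (GMRes) [14] finds its $s$th iterate $p_s^{G}$ with $s$ products. Any further products are called *extra*.

Haelterman, Degroote, Van Heule, and Vierendeels [8] modified QN-ILS so that it yields $p_s^G$ with no extra products. Their algorithm stores all search directions and their images. Walker and Ni [17] proved the corresponding relation for untruncated Anderson acceleration [1] when GMRes does not stagnate, and Potra and Engler [12] described the effect of stagnation. Bucci and Durastante [2] recently extended the relation to sketched least squares problems. All these results use the full history, and truncation destroys the equivalence in general [2, 4]. Faber and Manteuffel [6] showed that optimal short recurrences of a prescribed form, with one product per step, exist only for special matrices. Their theorem does not say what optimality costs for the other matrices.

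We answer this question for methods that have $m$ work vectors in addition to $p_0$ and $r_0$ and that use linear combinations, scalar products, and matrix-vector products (Definition 2.1). For $2\le m\le s<n$, the least number $N$ of products that yields $p_s^G$ satisfies

$$\max\Big\{s-m,\ \frac{(s-m)(s-m+1)}{2m}\Big\}\ \le\ N-s\ \le\ \frac{(s-m)^2}{2m}+2(s-m). \tag{1.3}$$

If $m\ge s/2+1$, the right-hand side may be replaced by $s-m+1$. The upper bounds hold for every nonsingular matrix, whether or not GMRes stagnates. The lower bound holds for almost every matrix, even for randomized methods with free access to $n-s-1$ further vectors chosen in advance. Equivalence at no extra cost, as in [8], is the endpoint $m=s$ of (1.3). To our knowledge, the matching bounds for $m<s$ are new.

Several ingredients come from earlier work. Postponing the least squares step gives reduced rank extrapolation, whose equivalence with GMRes is due to Sidi [15]; see also [10]. Regenerating Krylov vectors to save storage is the principle of two-pass methods; see, e.g., [7]. Rabin [13] proved a quadratic lower bound on the number of scalar products needed to solve a general linear system, and [3] contains a bound of the same order for bilinear queries over finite fields. Theorem 2.4 below is a statement of this type. The first count in Lemma 2.5 is in the spirit of Hong and Kung [9]. Lower bounds on products without a memory restriction are given in [5].

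Section 2 defines the class of methods and proves the tools for the lower bound. Section 3 expresses GMRes as a single QN-ILS step, and section 4 carries out this step with $m$ work vectors. Section 5 proves the lower bound and combines the results. Examples follow in section 6.

## 2. Introductory definitions and theorems.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm. A subset of an affine space is *null* if it has Lebesgue measure zero in that space. In dimension zero only the empty set is null.

**Definition 2.1.** *Let $\mathcal F\subset\mathbb R^n$ be a subspace that contains $r_0$ and is chosen before any product is formed. A method with $m$ work vectors maintains $x_1,\dots,x_m\in\mathbb R^n$, initially zero. A vector is available if it lies in $\mathcal F+\operatorname{span}\{x_1,\dots,x_m\}$, and it is specified by its coefficients. The method performs finitely many operations of the following kinds:*

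1. *replace the work vectors by available vectors;*
2. *compute the scalar product of two available vectors;*
3. *form a product, i.e., replace one work vector by $x+A_Kx'$ with $x,x'$ available.*

*It returns a scalar, or a vector $p_0+x$ with $x$ available. All its choices are Borel functions of the scalar products computed so far. In a randomized method, $\mathcal F$ and these choices also depend, in a jointly Borel manner, on a random seed independent of $A_K$.*

Storage of scalars and arithmetic on them are free. With suitable $m$, the class contains restarted and truncated GMRes, windowed QN-ILS, and limited-memory Broyden methods. Shadow vectors and rows of a sketching matrix can be placed in $\mathcal F$. Our own algorithms use only $\mathcal F=\operatorname{span}\{r_0\}$, $O(s^2)$ scalars, and products of the form $x_i\leftarrow A_Hx_i$.

Let $\mathbb S$ be the space of real symmetric $s\times s$ matrices with the trace inner product, and let $\mathbb S_+$ be the open cone of positive definite matrices. For $u,v\in\mathbb R^s$ put

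$$u\vee v=uv^T+vu^T .$$

Then $\operatorname{tr}(G\,(u\vee v))=2u^TGv$ for $G\in\mathbb S$. Moreover, $u\vee v=0$ only if $u=0$ or $v=0$.

The next definition describes linear measurements of an unknown matrix $G$, each chosen in light of the earlier ones.

**Definition 2.2.** *Let $\Omega\subset\mathbb S_+$ be open. An adaptive sequence assigns to every $G\in\Omega$ subspaces*

$$\{0\}=\mathcal W_0(G)\subset\mathcal W_1(G)\subset\dots\subset\mathcal W_N(G)\subset\mathbb S,$$

*whose orthogonal projectors are Borel functions of $G$, with the following property. If*

$$L_t(G)=\big(G+\mathcal W_t(G)^\perp\big)\cap\Omega,$$

*then $\mathcal W_t$ is constant on $L_{t-1}(G)$ for all $G\in\Omega$ and $t=1,\dots,N$.*

Since $L_t(G)\subset L_{t-1}(G)$, the subspace $\mathcal W_t$ is also constant on $L_t(G)$.

**Lemma 2.3.** *Let $Z\subset\Omega$ be a Borel set and fix $t$. If $Z\cap L_t(G)$ is null in $G+\mathcal W_t(G)^\perp$ for every $G\in\Omega$, then $Z$ is null in $\mathbb S$.*

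*Proof.* For $t=0$ there is nothing to prove, since $L_0(G)=\Omega$. Let $t\ge1$. As $\mathcal W_t$ is constant on $L_{t-1}(G)$, the sets $L_t(G')$ with $G'\in L_{t-1}(G)$ are the sections of $L_{t-1}(G)$ by parallel affine subspaces. By Fubini's theorem the hypothesis holds for $t-1$. The result follows by induction. □

**Theorem 2.4.** *Let $0\ne g\in\mathbb R^s$ and $f(G)=g^TG^{-1}g$. Consider an adaptive sequence and a Borel function $\hat f:\Omega\to\mathbb R$ that is constant on every $L_N(G)$. Then the set*

$$\{G\in\Omega:\ \hat f(G)=f(G)\ \text{ and }\ \mathcal W_N(G)\neq\mathbb S\}$$

*is null.*

*Proof.* Put $c(G)=G^{-1}g$. For $E\in\mathbb S$ and $c=c(G)$ we have

$$\frac{d}{d\tau}c(G+\tau E)\Big|_{\tau=0}=-G^{-1}Ec,\qquad \frac{d^2}{d\tau^2}f(G+\tau E)\Big|_{\tau=0}=2(Ec)^TG^{-1}(Ec). \tag{2.1}$$

For a subspace $\mathcal W\subset\mathbb S$, let $R(\mathcal W,G)$ be the linear map that sends $u\in\mathbb R^s$ to the orthogonal projection of $u\vee c(G)$ on $\mathcal W^\perp$. For fixed $\mathcal W$, its entries are rational functions of $G$ with no poles in $\mathbb S_+$.

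We first discard finitely many null sets. For $1\le t\le N$, let $Z_t$ consist of those $G\in\Omega$ for which

$$\operatorname{rank}R(\mathcal W_t(G),G')>\operatorname{rank}R(\mathcal W_t(G),G)$$

for some $G'\in(G+\mathcal W_{t-1}(G)^\perp)\cap\mathbb S_+$. This condition is semialgebraic in $G$ and the two projectors, so $Z_t$ is Borel. On a set $L_{t-1}(G)$ both subspaces are constant. If $Z_t$ meets this set, the intersection lies in the zero set of a minor that does not vanish identically on $G+\mathcal W_{t-1}(G)^\perp$. Such a zero set is null, and so $Z_t$ is null by Lemma 2.3.

Let $Z_0$ be the Borel set of those $G\in\Omega$ for which $\hat f(G)=f(G)$ and $Ec(G)\ne0$ for some $E\in\mathcal W_N(G)^\perp$. If $Z_0$ meets $L_N(G)$, then by (2.1) the rational function $f$ is not constant on $G+\mathcal W_N(G)^\perp$. The intersection lies in one of its level sets, which is null. Hence $Z_0$ is null as well.

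Now fix $G\notin Z_0\cup\dots\cup Z_N$ with $\hat f(G)=f(G)$. Write $c=c(G)$ and $\mathcal W_t=\mathcal W_t(G)$. We must show that $\mathcal W_N=\mathbb S$. Define

$$\mathcal U_t=\{u:\ u\vee c\in\mathcal W_t\},\qquad \mathcal T_t=\{G^{-1}Ec:\ E\in\mathcal W_t^\perp\}.$$

A vector $u$ belongs to $\mathcal U_t$ if and only if $u^TEc=0$ for all $E\in\mathcal W_t^\perp$. Thus $\mathcal U_t$ and $\mathcal T_t$ are orthogonal complements for the inner product $u^TGv$. Since $c\ne0$ and $G\notin Z_0$,

$$\{0\}=\mathcal U_0\subset\mathcal U_1\subset\dots\subset\mathcal U_N=\mathbb R^s. \tag{2.2}$$

We claim that

$$u\vee w\in\mathcal W_N\qquad(u\in\mathcal U_t,\ w\in\mathcal T_{t-1},\ 1\le t\le N). \tag{2.3}$$

Write $w=-G^{-1}Ec$ with $E\in\mathcal W_{t-1}^\perp$. For small $\tau$, the rank of $R(\mathcal W_t,G+\tau E)$ is at least its value at $\tau=0$, by continuity. It is at most that value, because $G\notin Z_t$. The rank is therefore constant near $\tau=0$, and the orthogonal projector on the kernel is smooth in $\tau$. Applying this projector to $u$ gives a smooth curve $u(\tau)$ with $u(0)=u$ and

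$$u(\tau)\vee c(G+\tau E)\in\mathcal W_t .$$

Differentiating at $\tau=0$ and using (2.1), we find

$$u'(0)\vee c+u\vee w\in\mathcal W_t .$$

The first term lies in $\mathcal W_N$, since $\mathcal U_N=\mathbb R^s$. This proves (2.3).

Finally, choose a $G$-orthogonal basis $u_1,\dots,u_s$ of $\mathbb R^s$ such that each space in (2.2) is spanned by an initial segment. Let $i\le j$, and let $t$ be the first index with $u_i\in\mathcal U_t$. Then $u_j$ is $G$-orthogonal to $\mathcal U_{t-1}$, so $u_j\in\mathcal T_{t-1}$. By (2.3), $u_i\vee u_j\in\mathcal W_N$. These matrices span $\mathbb S$. □

**Lemma 2.5.** *Let $1\le m\le s$ and $\mathcal S_0=\{0\}$. For $t=1,\dots,N$, let $\mathcal S_t\subset\mathbb R^s$ be spanned by a vector $z_t$ and at most $m-1$ vectors of $\mathcal S_{t-1}$. Put*

$$\mathcal W_t=\operatorname{span}\{u\vee v:\ u,v\in\mathcal S_j\ \text{for some } j\le t\}. \tag{2.4}$$

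*If $\mathcal W_N=\mathbb S$, then $N\ge\ell(s,m)$, where*

$$\ell(s,m)=s+\max\Big\{s-m,\ \frac{(s-m)(s-m+1)}{2m}\Big\}. \tag{2.5}$$

*Proof.* We have $\mathcal S_t\subset\operatorname{span}\{z_1,\dots,z_t\}$. Hence $z_1,\dots,z_N$ span $\mathbb R^s$, and $N\ge s$. Also

$$\mathcal W_t=\mathcal W_{t-1}+\{z_t\vee v:\ v\in\mathcal S_t\},$$

and $\dim\mathcal S_t\le\min\{t,m\}$. It follows that

$$\frac{s(s+1)}2\le\sum_{t=1}^N\min\{t,m\}=mN-\frac{m(m-1)}2 .$$

This is equivalent to $N\ge s+(s-m)(s-m+1)/(2m)$.

Next, let $k\ge s$ be the first index for which $z_1,\dots,z_k$ span $\mathbb R^s$. Choose $\psi\ne0$ orthogonal to $z_1,\dots,z_{k-1}$. Then $\psi\perp\mathcal S_t$ for $t<k$. Suppose that $m+N-k<s$. Then some $\varphi\neq0$ is orthogonal to $\mathcal S_k$ and to $z_{k+1},\dots,z_N$, and hence to $\mathcal S_t$ for $t\ge k$. For every $t$ and all $u,v\in\mathcal S_t$ we obtain $u^T(\varphi\vee\psi)v=0$. The nonzero matrix $\varphi\vee\psi$ is thus orthogonal to $\mathcal W_N$, a contradiction. Therefore $N\ge k+s-m\ge 2s-m$. □

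## 3. The generalized minimal residual method as a QN-ILS step.

The GMRes iterate $p_s^G$ is the unique minimizer of $\|K(p)\|$ over $p_0+\mathcal K_s\{A_K;r_0\}$, where

$$\mathcal K_s\{A_K;r_0\}=\operatorname{span}\{r_0,A_Kr_0,\dots,A_K^{s-1}r_0\}.$$

We write $r_s^G=K(p_s^G)$.

QN-ILS starts from the approximate inverse Jacobian $-I$. If its update is postponed, the iterates and residuals are

$$p_{j+1}=p_j+r_j=H(p_j),\qquad r_j=K(p_j)=A_H^jr_0. \tag{3.1}$$

From now on $p_j$ and $r_j$ denote these vectors. The QN-ILS approximation [8, section 4.1] built from them is

$$\hat M_s'=W_sV_s^{+}-I,\qquad V_s=[\,r_s-r_j\,]_{j=0}^{s-1},\qquad W_s=[\,H(p_s)-H(p_j)\,]_{j=0}^{s-1},$$

where we use the pseudoinverse $V_s^+$ to allow for dependent columns. We also define

$$B_s=\big[\langle r_i,r_j\rangle\big]_{i,j=0}^s .$$

The following lemma restates the known equivalence of reduced rank extrapolation and GMRes [15].

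**Lemma 3.1.** *Let $\gamma=V_s^+r_s$. For every nonsingular $A_K$,*

$$p_s-(W_s-V_s)\gamma=p_s^G,\qquad p_s-\hat M_s'r_s=H(p_s^G). \tag{3.2}$$

*Each of these vectors has the form $p_0+q(A_H)r_0$, where $q$ is a polynomial of degree at most $s$ that can be computed from $B_s$. The norms $\|r_1^G\|,\dots,\|r_s^G\|$ can also be computed from $B_s$.*

*Proof.* The columns of $W_s-V_s$ are the vectors $p_s-p_j$. As $\alpha$ ranges over $\mathbb R^s$, the point $p_s-(W_s-V_s)\alpha$ ranges over the affine hull of $p_0,\dots,p_s$. By (3.1), this hull is $p_0+\mathcal K_s\{A_K;r_0\}$. The residual of the point is $r_s-V_s\alpha$, whose norm is minimal at $\alpha=\gamma$. This gives the first identity. Adding $r_s^G=r_s-V_s\gamma$ gives the second.

Both $\gamma=(V_s^TV_s)^+V_s^Tr_s$ and $\|r_s-V_s\gamma\|$ are functions of $B_s$. The polynomials are then obtained from $p_j=p_0+\sum_{i<j}A_H^ir_0$. The earlier norms follow in the same way from the leading submatrices of $B_s$. □

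## 4. The quasi-Newton inverse least squares method with $m$ work vectors.

### 4.1. Construction of the algorithm.

By Lemma 3.1, it suffices to find $B_s$ and evaluate one polynomial. We enlarge the matrix by $m$ rows and columns at a time.

Suppose that $B_\sigma$ is known and that a work vector holds $u=\pi(A_H)r_0$, where $\pi$ is a known monic polynomial of degree $\sigma$. We form $u_i=A_H^iu$ for $i=1,\dots,m$. Their scalar products with $r_1,\dots,r_\sigma$ are needed, so these residuals must be regenerated. However, the $u_i$ already fill the memory. Reserving a work vector for the residuals would lead to a cost of about $s^2/(2(m-1))$, which does not match the lower bound.

We therefore let the regenerated residual share a work vector with $u_1$. Put

$$\delta_i=u_{i+1}-u_i\quad(1\le i<m),\qquad y_t=u_1+r_t\quad(0\le t\le\sigma).$$

Since $A_Hu_1=u_1+\delta_1$, we have

$$y_t=A_Hy_{t-1}-\delta_1. \tag{4.1}$$

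The required scalar products are recovered from

$$\langle r_t,u_1\rangle=\tfrac12\big(\|y_t\|^2-\|u_1\|^2-\|r_t\|^2\big),\qquad \langle r_t,\delta_i\rangle=\langle y_t,\delta_i\rangle-\langle u_1,\delta_i\rangle . \tag{4.2}$$

Each product in (4.1) thus supplies $m$ new numbers.

**Algorithm 4.1.** *QN-ILS with $m$ work vectors, $2\le m\le s$.*

1. Startup. Take $\sigma\in\{1,\dots,m\}$ with $\sigma\equiv s\pmod m$. Compute $r_1,\dots,r_\sigma$ and $B_\sigma$. Set $u=r_\sigma$ and $\pi(z)=z^\sigma$.
2. While $\sigma<s$:
   - a. Compute $u_1=A_Hu$, overwriting $u$, and $u_{i+1}=A_Hu_i$ for $1\le i<m$. Record the scalar products among $r_0,u_1,\dots,u_m$.
   - b. Replace the work vectors by $y=u_1+r_0$ and $\delta_1,\dots,\delta_{m-1}$.
   - c. For $t=1,\dots,\sigma$, set $y\leftarrow A_Hy-\delta_1$ and record $\|y\|^2$ and all $\langle y,\delta_i\rangle$.
   - d. Extend $B_\sigma$ to $B_{\sigma+m}$ by means of (4.2).
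   - e. Set $u=\delta_{m-1}$, $\pi(z)\leftarrow z^{m-1}(z-1)\pi(z)$, and $\sigma\leftarrow\sigma+m$.
3. Compute the residual norms and the polynomial $q$ of Lemma 3.1 from $B_s$.
4. Form $p_0+q(A_H)r_0$ from the work vectors and Horner's rule, as described in the proof below.

### 4.2. Equivalence with GMRes.

**Theorem 4.1.** *Let $2\le m\le s$. For every nonsingular $A_K$, Algorithm 4.1 uses $m$ work vectors and returns $\|r_1^G\|,\dots,\|r_s^G\|$ together with $p_s^G$, or with $H(p_s^G)$ if preferred. The number of products is*

$$\sum_{k\ge0}\max\{s-km,0\}+(s-m)\ \le\ s+\frac{(s-m)^2}{2m}+2(s-m). \tag{4.3}$$

*Proof.* We show by induction that, at each test of the loop, $B_\sigma$ is known and $u=\pi(A_H)r_0$ with $\pi$ monic of degree $\sigma$. This holds after step 1.

By (4.1), step 2.c runs through $y_1,\dots,y_\sigma$. In (4.2), the number $\|r_t\|^2$ is an entry of $B_\sigma$, and the other terms on the right are known from steps 2.a and 2.c. Hence all $\langle r_t,u_i\rangle$ are known, and with them all scalar products among

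$$r_0,\dots,r_\sigma,u_1,\dots,u_m .$$

These vectors correspond to known monic polynomials in $A_H$ of degrees $0,1,\dots,\sigma+m$. A unit triangular change of polynomial basis gives $B_{\sigma+m}$. This does not require the vectors to be linearly independent. Since $\delta_{m-1}=A_H^{m-1}(A_H-I)u$, step 2.e completes the induction.

We turn to step 4. If $s=m$, the work vectors are $r_1,\dots,r_s$, and no product is needed. Otherwise they are $y,\delta_1,\dots,\delta_{m-1}$, which correspond to monic polynomials of degrees $s-m+1,\dots,s$. Thus

$$q(A_H)r_0=x+\tilde q(A_H)r_0,$$

where $x$ is a known combination of the work vectors and $\deg\tilde q\le s-m$. We keep $x$ in one work vector. In a second one we evaluate $\tilde q(A_H)r_0$ by Horner's rule, with $s-m$ products. Lemma 3.1 shows that the output is correct.

The startup and each pass of the loop cost as many products as the value of $\sigma$ at their end. These values are the positive numbers $s-km$, which gives the left-hand side of (4.3). The terms $k=0$ and $k=1$ are $s$ and $s-m$. The remaining terms satisfy

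$$\sum_{k\ge2}\max\{s-km,0\}\le\int_1^{s/m}(s-\kappa m)\,d\kappa=\frac{(s-m)^2}{2m}.\qquad\square$$

By (1.2), the algorithm needs only evaluations of $K$.

*Remark.* The number of steps need not be known in advance. One can start with $\sigma=m$ and inspect the residual norms after the startup and after each pass. If GMRes first meets the tolerance at step $s\ge m$, the loop ends with $\sigma<s+m$. The total cost is still $s^2/(2m)+O(s)$.

### 4.3. A variant for large memory.

When a little more than half of the history fits in memory, the final evaluation takes a single product.

**Theorem 4.2.** *Let $s/2+1\le m<s$. For every nonsingular $A_K$, the output of Theorem 4.1 can be obtained with $m$ work vectors and $2s-m+1$ products.*

*Proof.* Put $D=s-m$, so that $D<m$. Call $j\in\{1,\dots,s\}$ *marked* if $j\equiv s\pmod2$. There are $\lceil s/2\rceil$ marked indices.

In a first pass we generate $r_1,\dots,r_s$, overwriting the oldest vector when the memory is full. This gives $\langle r_i,r_j\rangle$ whenever $i=0$ or $|i-j|<m$. It leaves $r_{D+1},\dots,r_s$ in memory.

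In a second pass we regenerate $r_1,\dots,r_D$. After forming $r_i$, we hold the vectors with indices in

$$J_i=\{i\}\ \cup\ \{j\text{ marked}:\ j<i\text{ or }j>D\}\ \cup\ \{m+i,\dots,s\}.$$

Apart from $r_i$, all these vectors were held at the previous step, and $r_{i-1}$ was available.

We check that they fit. The interval $\{i,\dots,D\}$ contains at least $\lfloor(D-i+1)/2\rfloor$ marked indices. The interval $\{m+i,\dots,s\}$ has $D-i+1$ elements and ends in a marked index, so it contains exactly $\lfloor(D-i+1)/2\rfloor$ unmarked ones. Hence $|J_i|\le\lceil s/2\rceil+1\le m$.

At step $i$ we record $\langle r_i,r_j\rangle$ for $j\ge m+i$. After $D$ steps, $B_s$ is complete and all marked vectors are in memory. If $j$ is unmarked, then $j-1$ is marked or zero. Therefore $q(A_H)r_0=x+A_Hx'$ with $x$ and $x'$ available, and one more product suffices. The total is $s+D+1$. □

## 5. Optimality of the number of matrix-vector products.

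In this section $p_0$ and $r_0\neq0$ are fixed and the matrix varies, with $b=A_Kp_0-r_0$. For $p_0=0$ this means that the right-hand side is fixed. We choose one of the three targets

$$p_s^G,\qquad H(p_s^G),\qquad \|r_s^G\|,$$

and say that a method *succeeds* on a matrix if it returns that target exactly after at most $N$ products. The bound $\ell(s,m)$ is defined in (2.5).

### 5.1. A lower bound.

We first prove the bound within a similarity class. In particular, knowing the eigenvalues in advance does not allow a method to avoid it.

**Theorem 5.1.** *Let $1\le m\le s$ and $N<\ell(s,m)$. Consider a deterministic method with $m$ work vectors and subspace $\mathcal F$. Let $A$ be a nonsingular matrix for which $Ar_0,\dots,A^sr_0$ are linearly independent modulo $\mathcal F$. Let $\mathcal P$ be the affine space of $n\times n$ matrices that act as the identity on $\mathcal F$. Then the nonsingular $P\in\mathcal P$ for which the method succeeds on $A_K=PAP^{-1}$ form a null subset of $\mathcal P$.*

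*Proof.* By stopping the method or adding trivial products, we may assume that it always forms exactly $N$ products.

We first express its run in coordinates. Let $d=\dim\mathcal F$. Let $X$ be a nonsingular matrix whose first $d$ columns are a basis of $\mathcal F$ and whose next $s$ columns are $Ar_0,\dots,A^sr_0$. Then $PX$ has the same first $d$ columns, and its next $s$ columns are $A_Kr_0,\dots,A_K^sr_0$. In the basis $PX$, the operator $A_K$ has the matrix $X^{-1}AX$, which does not depend on $P$. The scalar product has the matrix

$$\Gamma=(PX)^T(PX).$$

In these coordinates, the run and its success therefore depend on $P$ only through $\Gamma$. The run is defined, and is a Borel function of $\Gamma$, for every positive definite $\Gamma$ with the prescribed leading $d\times d$ block.

The map $P\mapsto\Gamma$ is a submersion into this set of matrices. Indeed, its derivative in a direction $\dot P$ is $Y+Y^T$ with $Y=(PX)^T\dot PX$, and $Y$ ranges over all matrices whose first $d$ columns vanish. Preimages of null sets under a submersion are null. It thus suffices to show that the successful $\Gamma$ form a null set.

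Put

$$G=\big[\langle A_K^ir_0,A_K^jr_0\rangle\big]_{i,j=1}^s,\qquad g=\big[\langle A_K^ir_0,r_0\rangle\big]_{i=1}^s .$$

The matrix $G$ is a diagonal block of $\Gamma$. Fix all entries of $\Gamma$ outside this block. Because $r_0\in\mathcal F$, these entries determine $g$, and $g\ne0$ for almost every choice of them. Let $\Omega\subset\mathbb S_+$ be the open set of blocks $G$ for which $\Gamma$ is positive definite. By Fubini's theorem, it suffices to show that the successful $G\in\Omega$ form a null set when $g\neq0$.

For a vector $x$, let $[x]\in\mathbb R^s$ denote its coordinates along $A_Kr_0,\dots,A_K^sr_0$. Then $[x]=0$ for $x\in\mathcal F$. For vectors with given coordinates,

$$\langle x,y\rangle=[x]^TG[y]+\text{a term independent of }G. \tag{5.1}$$

Let $\mathcal S_t$ be the span of $[x_1],\dots,[x_m]$ immediately after the $t$th product, and let $\mathcal S_0=\{0\}$. Until the next product, every available $x$ has $[x]\in\mathcal S_t$. A product changes only one work vector, so these spaces have the form required in Lemma 2.5. Define $\mathcal W_t(G)$ by (2.4).

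Let $G'\in L_{t-1}(G)$, and compare the runs for $G$ and $G'$ one operation at a time. As long as they agree, every scalar product requested before the $t$th product involves vectors $x,y$ with $[x]\vee[y]\in\mathcal W_{t-1}(G)$. By (5.1), it has the same value in both runs. The runs therefore agree in coordinates up to and including the $t$th product, and $\mathcal W_t(G')=\mathcal W_t(G)$. So the $\mathcal W_t$ form an adaptive sequence. The same argument shows that the output, in coordinates, is constant on each $L_N(G)$.

With $c=G^{-1}g$, the normal equations of GMRes give

$$p_s^G=p_0-\sum_{j=1}^sc_jA_K^{j-1}r_0,\qquad \|r_s^G\|^2=\|r_0\|^2-g^Tc .$$

Each target determines $f(G)=g^Tc$ by a formula that does not involve $G$:

- For $\|r_s^G\|$, use the second identity.
- For $p_s^G$, use $[A_K(p_s^G-p_0)]=-c$.
- For $H(p_s^G)$, the entries of $[H(p_s^G)-p_0]$ are $-(c_j+c_{j+1})$ with $c_{s+1}=0$, and these determine $c$.

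Applying the relevant formula to the output of the method defines a Borel function $\hat f$. It is constant on each $L_N(G)$ and equals $f(G)$ whenever the method succeeds.

Since $N<\ell(s,m)$, Lemma 2.5 gives $\mathcal W_N(G)\ne\mathbb S$ for every $G$. By Theorem 2.4, the successful $G$ form a null set. □

**Corollary 5.2.** *Let $1\le m\le s<n$ and $N<\ell(s,m)$. Consider a deterministic or randomized method with $m$ work vectors and $\dim\mathcal F\le n-s$. For almost every $A_K\in\mathbb R^{n\times n}$, its probability of success is zero.*

*Proof.* Suppose first that the method is deterministic, and let $\Sigma$ be the Borel set of nonsingular matrices on which it succeeds. Choose $e_1,\dots,e_s$ linearly independent modulo $\mathcal F$. Some matrix maps $r_0\mapsto e_1\mapsto\dots\mapsto e_s$. Hence the hypotheses on $A$ in Theorem 5.1 fail only on a proper algebraic set.

By that theorem and Fubini's theorem, the pairs $(A,P)$ with $PAP^{-1}\in\Sigma$ form a null set. Thus $P^{-1}\Sigma P$ is null for at least one nonsingular $P$, and so $\Sigma$ is null.

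For a randomized method, apply this to each value of the seed and use Fubini's theorem once more. □

The corollary covers almost every matrix in any open set. It applies, for instance, to almost every system for which $H$ is a contraction.

*Remark.* The restriction $s<n$ cannot be dropped. For $s=n$ the GMRes iterate solves (1.1), and induced dimension reduction methods generically reach the solution with $O(n)$ products and a fixed number of vectors [16].

### 5.2. Comparing the bounds.

We can now state the main result.

**Theorem 5.3.** *Let $2\le m\le s<n$. Among the methods with $m$ work vectors and $\dim\mathcal F\le n-s$, let $N^*$ be either of the following:*

- *the least number of products with which a deterministic method returns $p_s^G$ for every nonsingular matrix;*
- *the least number of products with which a randomized method returns $p_s^G$, with positive probability, on a set of matrices of positive measure.*

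*Then*

$$\max\Big\{s-m,\ \frac{(s-m)(s-m+1)}{2m}\Big\}\le N^*-s\le\frac{(s-m)^2}{2m}+2(s-m).$$

*Moreover:*

1. *$N^*=s$ if and only if $m=s$.*
2. *If $m\ge s/2+1$, then $2s-m\le N^*\le2s-m+1$.*
3. *$N^*\big/\big(s^2/(2m)\big)\to1$ as $s/m\to\infty$, uniformly in $m$ and $n$.*
4. *Algorithm 4.1 uses at most three times the least possible number of extra products.*

*Proof.* The two bounds are Corollary 5.2 and Theorem 4.1. They give statement 1, and together with Theorem 4.2 they give statement 2. Since $s+(s-m)^2/(2m)=(s^2+m^2)/(2m)$, they also give

$$1\le\frac{N^*}{s^2/(2m)}\le1+\frac{4m}s+\frac{m^2}{s^2},$$

which proves statement 3. Both $s-m$ and $(s-m)^2/(2m)$ are at most the lower bound, so statement 4 follows from (4.3). □

The proof applies unchanged to the other two targets. For $\|r_s^G\|$, step 4 of Algorithm 4.1 can be omitted. The optimal cost of this target is therefore exactly $2s-m$ whenever $m\ge s/2$.

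## 6. Some illustrative examples.

The examples below are exact calculations.

### 6.1. A system on which GMRes stagnates.

Take

$$A_K=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad p_0=0,\qquad r_0=\begin{bmatrix}1\\0\end{bmatrix}.$$

Since $A_Kr_0\perp r_0$, we have $p_1^G=p_0$. In Algorithm 5.2 of [8], the first rank-one correction vanishes on $r_0$. The second search direction then repeats the first, and the normal equations become singular. The equivalence in [8] thus needs a hypothesis that excludes stagnation, as in [12, 17].

Algorithm 4.1 with $m=s=2$ forms $r_1=(1,1)^T$ and $r_2=(0,2)^T$. From $2r_0-2r_1+r_2=0$ it obtains $2p_0-2p_1+p_2=(0,1)^T$, which is the solution.

### 6.2. Four steps with two work vectors.

Let $m=2$ and $s=4<n$. The contents of the memory in Algorithm 4.1 are as follows.

| Products so far | Work vectors | Pairs $(i,j)$, $i\ge1$, for which $\langle r_i,r_j\rangle$ is obtained |
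|---|---|---|
| 2 | $r_1,\ r_2$ | $(1,1),(1,2),(2,2)$ |
| 4 | $r_3,\ r_4$ | $(3,3),(3,4),(4,4)$ |
| 5 | $r_3+r_1,\ r_4-r_3$ | $(1,3),(1,4)$ |
| 6 | $r_3+r_2,\ r_4-r_3$ | $(2,3),(2,4)$ |

All four residual norms are known after $6=\ell(4,2)$ products, which is optimal. Two more products give $p_4^G$.

### 6.3. One hundred steps.

For $s=100<n$, Corollary 5.2 and Theorems 4.1 and 4.2 give the following total numbers of products.

| $m$ | 2 | 5 | 10 | 25 | 60 | 100 |
|---|---|---|---|---|---|---|
| Necessary for almost every matrix | 2526 | 1012 | 510 | 214 | 140 | 100 |
| Sufficient for every nonsingular matrix | 2648 | 1145 | 640 | 325 | 141 | 100 |

## 7. Conclusions.

QN-ILS can be modified to return the $s$th GMRes iterate, and all residual norms up to that step, with any number $m\ge2$ of work vectors and for every nonsingular system. For $m\le s<n$, and within the class of Definition 2.1 with $\dim\mathcal F\le n-s$, the resulting cost is asymptotically optimal as $s/m\to\infty$. It is optimal to within one product when $m\ge s/2+1$. In the remaining range, the term of order $s-m$ is not determined.

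The results concern exact equivalence. Our algorithms use normal equations in a power basis, and we make no claim about their stability in floating-point arithmetic. The lower bound does not cover products with $A_K^T$ or arbitrary operations on the entries of the work vectors. Nor does it restrict methods that only approximate the minimal residual, such as sketched GMRes [11].

## REFERENCES

[1] D. G. Anderson, *Iterative procedures for nonlinear integral equations*, J. Assoc. Comput. Mach., 12 (1965), pp. 547–560.

[2] A. Bucci and F. Durastante, *An equivalence result for sketched Anderson acceleration and sketched GMRES*, preprint, arXiv:2607.04904, 2026.

[3] A. M. Childs, S.-H. Hung, and T. Li, *Quantum query complexity with matrix-vector products*, preprint, arXiv:2102.11349, 2021.

[4] H. De Sterck, Y. He, and O. A. Krzysik, *Anderson acceleration as a Krylov method with application to asymptotic convergence analysis*, preprint, arXiv:2109.14181, 2021.

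[5] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, preprint, arXiv:2602.04842, 2026.

[6] V. Faber and T. Manteuffel, *Necessary and sufficient conditions for the existence of a conjugate gradient method*, SIAM J. Numer. Anal., 21 (1984), pp. 352–362.

[7] S. Güttel and M. Schweitzer, *Randomized sketching for Krylov approximations of large-scale matrix functions*, SIAM J. Matrix Anal. Appl., 44 (2023), pp. 1073–1095.

[8] R. Haelterman, J. Degroote, D. Van Heule, and J. Vierendeels, *On the similarities between the quasi-Newton inverse least squares method and GMRes*, SIAM J. Numer. Anal., 47 (2010), pp. 4660–4679.

[9] J.-W. Hong and H. T. Kung, *I/O complexity: The red-blue pebble game*, in Proceedings of the 13th Annual ACM Symposium on Theory of Computing, 1981, pp. 326–333.

[10] M. Lupo Pasini, *Convergence analysis of Anderson-type acceleration of Richardson's iteration*, Numer. Linear Algebra Appl., 26 (2019), e2241.

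[11] Y. Nakatsukasa and J. A. Tropp, *Fast and accurate randomized algorithms for linear systems and eigenvalue problems*, SIAM J. Matrix Anal. Appl., 45 (2024), pp. 1183–1214.

[12] F. A. Potra and H. Engler, *A characterization of the behavior of the Anderson acceleration on linear problems*, Linear Algebra Appl., 438 (2013), pp. 1002–1011.

[13] M. O. Rabin, *Solving linear equations by means of scalar products*, in Complexity of Computer Computations, Plenum, New York, 1972, pp. 11–20.

[14] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 856–869.

[15] A. Sidi, *Extrapolation vs. projection methods for linear systems of equations*, J. Comput. Appl. Math., 22 (1988), pp. 71–88.

[16] P. Sonneveld and M. B. van Gijzen, *IDR(s): A family of simple and fast algorithms for solving large nonsymmetric systems of linear equations*, SIAM J. Sci. Comput., 31 (2008), pp. 1035–1062.

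[17] H. F. Walker and P. Ni, *Anderson acceleration for fixed-point iterations*, SIAM J. Numer. Anal., 49 (2011), pp. 1715–1735.
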